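# Risk-Averse Pure Exploration between Fixed Budget and Fixed Confidence: The Mean-Variance Frontier of the Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment should be short, and its length should be predictable. We determine the exact trade-off between the mean and the variance of the stopping time, as the error probability tends to zero, for identification problems with one correct answer in exponential-family bandits. Every feasible variance budget has its own characteristic time, which is the least solution of a differential inequality. This time is a lower bound at every instance, and one algorithm attains it at all instances simultaneously. For Gaussian best arm identification, we give the least variance compatible with asymptotic optimality. We show that Track-and-Stop with C-tracking exceeds it whenever there are at least three arms. With $K$ arms and equal gaps, its normalized variance is at least of order $K^2/\log K$. The optimum is of order $K^{3/2}$, and a fixed percentage of extra samples lowers it to order $K$.

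**Keywords:** Stochastic multi-armed bandits; Best arm identification; Mean-variance trade-off; Stopping times

## 1 Introduction

In pure exploration, a learner samples unknown distributions, called arms, to answer a question about them. Two settings are standard. With a *fixed budget*, the number of samples is deterministic and the error probability depends on the instance. With *fixed confidence*, the error probability is at most $\delta$ and the number of samples $\tau$ is random.

The mean of $\tau$ is well understood. Garivier and Kaufmann (2016) showed that its optimal value is asymptotically $T^*(\mu)\log(1/\delta)$, where $T^*$ is a characteristic time, and attained it with Track-and-Stop. Degenne and Serré (2026) study this rate in general models. Gabillon et al. (2012) connected the two settings through a common sampling rule. Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones at a logarithmic cost.

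Less is known about the spread of $\tau$. Kalyanakrishnan et al. (2012) proved a polynomial tail bound. Balagopalan et al. (2025) argued that the usual guarantees say too little about the distribution of $\tau$, and obtained exponential tails. These bounds concern deviations comparable to the mean, so they do not determine the variance. Central limit theorems are available for particular sequential tests (Siegmund, 1985) and for the regret of particular bandit algorithms (Fan and Glynn, 2022). They leave open how small the variance of $\tau$ can be, and how many samples it costs to reduce it.

For rewards, such trade-offs have been studied through the mean-variance criterion (Sani et al., 2012) and through variance constraints (Hou et al., 2022). Nonaga et al. (2025) treat the mean and the risk of one distribution as two dependent objectives and seek their Pareto set. They use one sampling scheme for both fixed budget and fixed confidence.

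We apply their idea to the stopping time itself. Fixed confidence minimizes its mean and fixed budget removes its variance, so the two settings are the ends of one Pareto frontier. The dependence between the objectives takes a precise form here: the variance bounds how fast the mean can change from one instance to another. This gives three results.

1. **The whole frontier.** For every variance budget, we characterize the optimal mean at every instance and attain it with a single meta-algorithm (Theorem 1).
2. **The least variance of an optimal algorithm.** We identify it and attain it in four batches (Theorem 2). We also derive the limit law of Track-and-Stop with C-tracking, which is strictly worse for $K\ge3$ (Theorem 4).
3. **The price of predictability.** In Gaussian best arm identification, a relative standard deviation of at most $\gamma$ requires $16/(\gamma\Delta_{\min})^2$ samples on average. Asymptotically, adding this many samples to $T^*\log(1/\delta)$ suffices (Theorem 3).

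The lower bounds start from the sequential Cramér–Rao inequality of Wolfowitz (1947), applied to $\tau$ as an estimator of its own mean. The algorithm uses multistage sampling (Hall, 1981; Lorden, 1983; Jin et al., 2024) and a mixture test (Robbins, 1970). To our knowledge, neither the frontier nor the least variance was previously known, even for two Gaussian arms.

## 2 Problem Setting

Each arm $i\in[K]$ produces independent observations in $\mathbb R^d$ with density $\exp(\theta\cdot x-A(\theta))$. The family is minimal and its natural parameter set is open. We index it by the mean $\mu_i$, which ranges over an open convex set $M$. The covariance matrix is $\Gamma(\mu_i)$.

An identification problem is a finite collection of at least two disjoint nonempty open sets $\Theta_a\subset M^K$, with union $\Theta$. The correct answer on $\Theta_a$ is $a$. Examples include best arm, top-$k$, thresholding and Pareto set identification. The exact mean-variance Pareto set of Gaussian arms is covered by taking $(X,X^2)$ as the observation.

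An algorithm samples adaptively, stops at a time $\tau\ge1$ and returns an answer. Let $N_i(t)$ be the number of pulls of arm $i$ by time $t$. For $\delta<1/2$, the algorithm is *$\delta$-correct* if, for every $\mu\in\Theta$, it stops almost surely and errs with probability at most $\delta$. A *family* consists of one such algorithm for each $\delta$. Put

$$L=\log(1/\delta),\qquad m_\delta(\mu)=\mathbb E_\mu[\tau]/L,\qquad v_\delta(\mu)=\operatorname{Var}_\mu(\tau)/L,$$

with $v_\delta=\infty$ if $\mathbb E_\mu\tau^2=\infty$. Limits are taken as $\delta\to0$ unless stated otherwise.

For $\mu\in\Theta_a$ and $n\in[0,\infty)^K$, define

$$G(\mu,n)=\inf_{\lambda\in\Theta\setminus\Theta_a}\sum_i n_i\,\mathrm{KL}(\mu_i,\lambda_i),\qquad T^*(\mu)=\min\Big\{\sum_i n_i: G(\mu,n)\ge1\Big\}.$$

Let $n^*(\mu)$ be the minimizer of least Euclidean norm. By Lemma 1 of Kaufmann et al. (2016), every $\delta$-correct algorithm with $\mathbb E_\mu\tau<\infty$ satisfies

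$$G\big(\mu,\mathbb E_\mu N(\tau)\big)\ge \mathrm{kl}(\delta,1-\delta)=(1-o(1))L,\tag{1}$$

where $\mathrm{kl}$ is the binary relative entropy.

**Definition 1 (Variance budget).** Let $U\subset\Theta$ be open. A *budget* is a continuous function $B:U\times[0,\infty)\to\mathbb R$ such that $B(\mu,t)/(1+t^2)$ is bounded above when $\mu$ ranges over a compact set. A family *respects* $B$ if, for every compact $\mathcal C\subset U$, every $\eta>0$ and all small enough $\delta$,

$$m_\delta<\infty\quad\text{and}\quad v_\delta\le B(\mu,m_\delta)+\eta(1+m_\delta^2)\quad\text{on }\mathcal C.$$

The budget $B=b(\mu)$ caps the variance. The budget $B=b(\mu)-\rho t$ caps the mean-variance criterion $v_\delta+\rho m_\delta$. The budget $B=\kappa^2t^2$ caps the relative standard deviation at $\kappa/\sqrt L$.

For $p=(p_1,\dots,p_K)\in(\mathbb R^d)^K$, with the convention $0/0=0$, let

$$Q(\mu;p,n)=\sum_i\frac{p_i^\top\Gamma(\mu_i)p_i}{n_i}=\sup_h\Big\{2p\cdot h-\sum_i n_i\,h_i^\top\Gamma(\mu_i)^{-1}h_i\Big\}.\tag{2}$$

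This function is convex and positively homogeneous of degree one in $(p,n)$.

**Definition 2 (Admissible profile).** A locally Lipschitz function $T:U\to(0,\infty)$ is *admissible* for $B$ if there is a measurable allocation $n:U\to[0,\infty)^K$ such that, almost everywhere,

$$\sum_i n_i=T,\qquad G(\mu,n)\ge1,\qquad Q(\mu;\nabla T,n)\le B(\mu,T).\tag{3}$$

**Fixed budget.** If $B=0$ and $U$ is connected, the admissible profiles are the constants that are at least $\sup_UT^*$.

**Fixed confidence.** Without the last condition in (3), the least possible value of $T(\mu)$ is $T^*(\mu)$.

## 3 The Plan-and-Stop Algorithm

A *plan* is a $C^2$ map $n:O\to(0,\infty)^K$ on an open set $O\subset\Theta$, with $G(\mu,n(\mu))\ge1$ throughout $O$. The algorithm is the same at every point of the frontier. Only its plan changes.

Let $\hat\mu$ be the current vector of empirical means and $\mathcal L_t$ the likelihood of the first $t$ observations. Fix a probability measure $\pi$ on $M^K$ with a positive continuous density, and set

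$$\Lambda_a(t)=\inf_{\lambda\in\Theta\setminus\Theta_a}\frac{\int\mathcal L_t(\nu)\,\pi(d\nu)}{\mathcal L_t(\lambda)}.$$

> **Algorithm 1: Plan-and-Stop.** Input: $\delta$ and a plan $n$ on $O$.
>
> 1. Pull every arm $\lceil\sqrt L\rceil$ times.
> 2. For $s=-L^{4/5},\ -L^{3/5},\ +L^{2/5}$, in this order, run one batch. Compute $\hat\mu$. If $\hat\mu\in O$, pull each arm $i$ until $N_i\ge\min\{L^2,\ Ln_i(\hat\mu)+s\}$.
> 3. While $\max_a\Lambda_a<1/\delta$, pull an arm with the fewest pulls.
> 4. Return an answer maximizing $\Lambda_a$.

For $\mu\in O$, Step 3 makes no pulls with probability tending to one.

### Theoretical Guarantees

All proofs are in Appendix B.

**Theorem 1 (The frontier).** *Suppose that $B$ has an admissible profile. Then it has a pointwise least one, $T_B$, and the following hold.*

*(i) Every family respecting $B$ satisfies $\liminf m_\delta(\mu)\ge T_B(\mu)$ at every $\mu\in U$.*

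*(ii) For every admissible $T$, including $T_B$, there are plans depending on $\delta$ with which Plan-and-Stop respects $B$ and satisfies $m_\delta\to T$ locally uniformly on $U$.*

*If $B$ has no admissible profile, no family respecting $B$ keeps $m_\delta$ locally uniformly bounded as $\delta\to0$.*

In particular, a mean cap $t(\mu)$ and a variance cap $b(\mu)$, both continuous, can be met together exactly when $T_b$ exists and $t\ge T_b$.

**Theorem 2 (Least variance under asymptotic optimality).** *Suppose that the minimizer defining $T^*$ is unique, positive and $C^2$ on $U$. Let $V^*=Q(\mu;\nabla T^*,n^*)$.*

*(i) Plan-and-Stop with plan $n^*$ satisfies $\mathbb E_\mu\tau=LT^*+O(L^{2/5})$ and $v_\delta\to V^*$, locally uniformly on $U$. Moreover, $(\tau-LT^*)/\sqrt L\Rightarrow\mathcal N(0,V^*)$.*

*(ii) Every family with $m_\delta\to T^*$ pointwise on $U$ satisfies, for every closed ball $D\subset U$,*
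$$\liminf\int_Dv_\delta\,d\mu\ge\int_DV^*d\mu.$$

The average in (ii) is needed for the same reason as in Hodges' example of superefficiency. A plan whose total is constant on a shrinking neighbourhood of one instance gives $v_\delta\to0$ at that instance.

**Theorem 3 (Gaussian arms).** *Let the arms be $\mathcal N(\mu_i,I_d)$ and let $U=\Theta$. For $\kappa>0$, write $T_\kappa$ for the least profile of the budget $\kappa^2t^2$.*

*(i) For every identification problem, $T^*\le T_\kappa\le\max\{1,2/\kappa^2\}\,T^*$. Hence $T_\kappa=T^*$ for $\kappa\ge\sqrt2$.*

*Suppose further that the sets $\Theta_a$ are convex and $\Theta$ is dense. For $\mu\in\Theta_a$, let $r(\mu)$ be the distance to the complement of $\Theta_a$ in the norm $\|h\|_\infty=\max_i|h_i|$.*

*(ii) We have*
$$\max\Big\{T^*,\frac4{\kappa^2r^2}\Big\}\le T_\kappa\le T^*+\frac4{\kappa^2r^2}.$$

*(iii) For every $\eta>0$, some family satisfies, locally uniformly,*
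$$m_\delta\to(1+\eta)T^*,\qquad v_\delta\le\frac{4(1+\eta)^2T^*}{\eta r^2}+o(1).$$

*(iv) For every fixed $\delta<1/2$, a $\delta$-correct algorithm with $\operatorname{Var}_\mu\tau\le\gamma^2(\mathbb E_\mu\tau)^2<\infty$ throughout $\Theta$ has $\mathbb E_\mu\tau\ge4/(\gamma r(\mu))^2$.*

## 4 Comparison with Existing Methods

The comparison in this section is analytic. Consider best arm identification with unit-variance Gaussian arms. Let arm 1 be best and put $\Delta_j=\mu_1-\mu_j$, so that $r=\Delta_{\min}/2$.

The condition $G\ge1$ reads $1/n_1+1/n_j\le\Delta_j^2/2$ for all $j\ge2$. With $x=1/n_1$,

$$T^*=\min_{0<x<\Delta_{\min}^2/2}\Big\{\frac1x+\sum_{j\ge2}\frac1{\Delta_j^2/2-x}\Big\}.$$

The objective has a positive second derivative and diverges at both endpoints. Hence $n^*$ is unique, positive and smooth, and $(n_1^*)^2=\sum_{j\ge2}(n_j^*)^2$. Differentiating the minimum gives $\partial T^*/\partial\Delta_j=-\Delta_j(n_j^*)^2$. Theorem 2 therefore applies with

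$$V^*=\sum_{j\ge2}\Delta_j^2(n_j^*)^3+\frac1{n_1^*}\Big(\sum_{j\ge2}\Delta_j(n_j^*)^2\Big)^2.\tag{4}$$

For two arms, $T^*=8/\Delta^2$ and $V^*=128/\Delta^4$. Theorem 3 then gives exactly $T_\kappa=\max\{8,16/\kappa^2\}/\Delta^2$, so the threshold $\sqrt2$ is sharp.

### Track-and-Stop

Let $w^*=n^*/T^*$. In the C-tracking rule of Garivier and Kaufmann (2016), the weights $w^*(\hat\mu(s))$ are projected to have a floor of order $s^{-1/2}$. The rule pulls the arm whose count lags furthest behind its cumulative weight. It stops when the generalized log-likelihood ratio exceeds a threshold $\beta(t,\delta)$. We allow any threshold with $L\le\beta(t,\delta)\le L+C\log(2+t+L)$.

**Theorem 4 (Limit law of Track-and-Stop).** *Let $Z\sim\mathcal N(0,1)$ and $\chi_i\sim\mathcal N(0,1/n_i^*)$ be independent. For $j\ge2$, put*

$$\zeta_j=\frac{2T^*(\chi_1-\chi_j)}{\Delta_j},\qquad q_j=\frac{\Delta_j^2(n_j^*)^2}{2T^*},\qquad R=\max_j\zeta_j-\sum_jq_j\zeta_j.$$

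*Track-and-Stop with C-tracking satisfies*

$$\frac{\tau-LT^*}{\sqrt L}\Rightarrow\sqrt{V^*}\,Z+R,\qquad\liminf v_\delta\ge V^*+\operatorname{Var}R.$$

*Here $R\ge0$, and $\operatorname{Var}R>0$ whenever $K\ge3$.*

For $K\ge3$, Plan-and-Stop thus has a stochastically smaller limit law and a strictly smaller asymptotic variance on every instance.

### Equal Gaps

**Corollary 5.** *At $\mu=(\Delta,0,\dots,0)$, the following hold when first $\delta\to0$ and then $K\to\infty$.*

| Algorithm | $m_\delta/T^*$ | $\Delta^4v_\delta$ |
|---|---|---|
| Track-and-Stop with C-tracking | $1$ | at least $(2\pi^2/3-o(1))K^2/\log K$ |
| Plan-and-Stop with plan $n^*$ | $1$ | $(8+o(1))K^{3/2}$ |
| Plan-and-Stop as in Theorem 3(iii) | $1+\eta$ | at most $(32+o(1))(1+\eta)^2K/\eta$ |

*More precisely, let $S=\{(\Delta,0,\dots,0):1\le\Delta\le2\}$ and $0\le\eta\le1$. Among families with $\limsup\sup_Sm_\delta/T^*\le1+\eta$, the infimum of $\limsup\sup_Sv_\delta$ equals*

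$$\frac{K}{\eta+K^{-1/2}}$$

*up to universal constant factors.*

## 5 Conclusion

The mean and variance of the stopping time are linked by the differential inequality (3). Together with the usual information constraint, it describes all attainable pairs. Fixed budget and fixed confidence are its extreme cases. With many arms, insisting on the exact optimal mean can multiply the variance by a factor of order $\sqrt K$.

The results are asymptotic in $\delta$, except for Theorem 3(iv). We do not give an efficient method for computing $T_B$ in general problems, and Theorem 4 makes no claim about D-tracking. Matching bounds at moderate confidence and problems with several correct answers remain open.

## Appendix A. Geometric Interpretation of Admissible Profiles

This appendix gives intuition and is not used in the proofs. With $O(L)$ observations, the instances $\mu$ and $\mu+h/\sqrt L$ cannot be told apart reliably. Their mean stopping times differ by about $\sqrt L\,\nabla T\cdot h$. Since the two distributions of $\tau$ must overlap, their spread must be of at least this order.

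A variance budget therefore limits the slope of $T$. The graph of $T_B$ is the lowest surface above $T^*$ that obeys the limit. Where it lies strictly above $T^*$, the surplus samples go to the arms that best reveal how hard the instance is.

## Appendix B. Theoretical Analysis

We first record some properties of $G$. It is concave, nondecreasing and positively homogeneous in $n$. As an infimum of continuous functions, it is jointly upper semicontinuous. It is positive when all $n_i>0$, because $\Theta_a$ is open and $\mathrm{KL}(\mu_i,\cdot)$ is strictly convex in the natural parameter.

It is also continuous on $\Theta\times(0,\infty)^K$. To see this, let $A^*$ be the convex conjugate of $A$ and fix $a$. Then $G-\sum_in_iA^*(\mu_i)$ is a finite infimum of linear functions of $(n_i\mu_i,n_i)_i$. It is therefore concave, and hence continuous, on the open convex set where $n_i>0$ and $\mu_i\in M$.

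These facts show that the minimum defining $T^*$ is attained and that $T^*$ is continuous. The minimizers have a closed graph with compact convex sections, so $n^*$ is measurable.

### B.1 Analysis of the Arm Selection Strategy

**Lemma 6.** *Plan-and-Stop is $\delta$-correct for every plan $n$. Let $T=\sum_in_i$. Let $\xi_i$ be the mean of the first $k_i=\lceil Ln_i(\mu)\rceil$ observations of arm $i$, minus $\mu_i$. Uniformly on compact subsets of $O$,*

$$\mathbb E_\mu\big[(\tau-LT(\mu)-L\nabla T(\mu)\cdot\xi)^2\big]=O(L^{4/5}).$$

*Consequently, $m_\delta\to T$ and $v_\delta\to Q(\mu;\nabla T,n)$ locally uniformly on $O$.*

*Proof.* **Step 1: correctness.** If $a$ is wrong under $\mu$, then $\Lambda_a(t)\le\int\mathcal L_t\,d\pi/\mathcal L_t(\mu)$. The right side is a nonnegative martingale starting at one. Ville's inequality bounds the error probability by $\delta$.

Suppose that $\hat\mu$ lies in a fixed compact subset of $\Theta_a$. We have

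$$\log\frac{\mathcal L_t(\hat\mu)}{\mathcal L_t(\nu)}=\sum_iN_i\,\mathrm{KL}(\hat\mu_i,\nu_i).$$

This is $O(1)$ on a ball around $\hat\mu$ of radius proportional to $t^{-1/2}$. That ball has prior mass at least $ct^{-Kd/2}$. Hence, for $t\ge2$,

$$\log\Lambda_a(t)\ge G(\hat\mu,N(t))-C\log t.\tag{5}$$

After the batches, every count is at most $\lceil L^2\rceil$. So if $\tau>Ks$ for an integer $s\ge\lceil L^2\rceil$, every arm has exactly $s$ pulls at time $Ks$. When $\hat\mu$ is close to $\mu$, the right side of (5) is then at least $cs-C\log(Ks)$. The law of large numbers gives termination for every $\mu\in\Theta$.

For large $L$, a Chernoff bound also gives $\mathbb P_\mu(\tau>Ks)\le Ce^{-cs}$ for these $s$. Thus $\mathbb E_\mu\tau^4=O(L^8)$, uniformly on compact sets.

**Step 2: the batches.** Let $S_i(k)$ be the sum of the first $k$ centred observations of arm $i$. Define

$$\mathcal E=\big\{|S_i(k')-S_i(k)|\le\sqrt{k'-k}\,\log^2L\ \text{ for all }i\text{ and }0\le k<k'\le\lceil L^2\rceil\big\}.$$

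The observations are uniformly sub-exponential on compact parameter sets. Bernstein's inequality gives $\mathbb P_\mu(\mathcal E^c)\le CL^4e^{-c\log^2L}$.

Work on $\mathcal E$, with $L$ large, and let $\widetilde O$ hide powers of $\log L$. Number the batches $0,1,2,3$. After batch 0, $\hat\mu-\mu=\widetilde O(L^{-1/4})$. Once all counts are of order $L$, this error is $\widetilde O(L^{-1/2})$. We obtain successively

$$
\begin{aligned}
N_i^{(1)}&=Ln_i(\mu)-(1+o(1))L^{4/5},\\
N_i^{(2)}&=Ln_i(\mu)-(1+o(1))L^{3/5},\\
N_i^{(3)}&=Ln_i(\hat\mu^{(2)})+L^{2/5}+O(1)=Ln_i(\mu)+\widetilde O(L^{1/2}).
\end{aligned}
$$

Each target exceeds the preceding count, so it is met up to rounding. The last two counts are within $O(L^{3/5})$ of $k_i$. Therefore

$$\hat\mu^{(b)}=\mu+\xi+\widetilde O(L^{-7/10}),\qquad b=2,3.$$

It follows that $L\,|n(\hat\mu^{(3)})-n(\hat\mu^{(2)})|=\widetilde O(L^{3/10})$. Hence $N^{(3)}\ge(L+cL^{2/5})\,n(\hat\mu^{(3)})$ coordinatewise. Since $n$ is a plan, $G(\hat\mu^{(3)},N^{(3)})\ge L+cL^{2/5}$. By (5), the algorithm stops at once, and Taylor's formula gives

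$$\tau=LT(\hat\mu^{(2)})+O(L^{2/5})=LT(\mu)+L\nabla T(\mu)\cdot\xi+O(L^{2/5}).$$

**Step 3: moments.** By Cauchy–Schwarz and the fourth-moment bound, $\mathcal E^c$ contributes $o(1)$ to the mean squared error. Finally, $L\nabla T\cdot\xi$ has mean zero and variance $LQ(\mu;\nabla T,n)+O(1)$. ∎

### B.2 The Information Inequality

**Lemma 7.** *For any algorithm and any integer $t\ge1$, let $\sigma=\min(\tau,t)$. Then $\mu\mapsto\mathbb E_\mu\sigma$ is smooth, and*

$$Q\big(\mu;\nabla\mathbb E_\mu\sigma,\ \mathbb E_\mu N(\sigma)\big)\le\operatorname{Var}_\mu\sigma\le\operatorname{Var}_\mu\tau.$$

*Proof.* Extend the run to time $t$ by pulling arm 1 after it stops. Let $I_s$ be the arm pulled at time $s$ and $X_s$ its observation. The expectation of $\sigma$ is a finite sum, over arm sequences, of exponential-family integrals of bounded functions. It is therefore smooth and may be differentiated under the integral.

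The score in direction $h$ is the martingale

$$J_u=\sum_{s\le u}h_{I_s}^\top\Gamma(\mu_{I_s})^{-1}(X_s-\mu_{I_s}).$$

Optional stopping gives

$$h\cdot\nabla\mathbb E_\mu\sigma=\mathbb E_\mu[\sigma J_t]=\operatorname{Cov}_\mu(\sigma,J_\sigma),\qquad \operatorname{Var}_\mu J_\sigma=\sum_i\mathbb E_\mu N_i(\sigma)\,h_i^\top\Gamma(\mu_i)^{-1}h_i.$$

Expand $\operatorname{Var}_\mu(\sigma-J_\sigma)\ge0$ and use (2). The second inequality holds because truncation is 1-Lipschitz. ∎

Below we write $\bar m_\delta=\mathbb E_\mu\sigma/L$ and $\bar n_\delta=\mathbb E_\mu N(\sigma)/L$, and specify the truncation time in each proof. Lemma 7 and the identity $\sum_iN_i(t)=t$ give

$$Q(\mu;\nabla\bar m_\delta,\bar n_\delta)\le v_\delta,\qquad \big\|\mathbb E_\mu N(\tau)/L-\bar n_\delta\big\|_1=m_\delta-\bar m_\delta.\tag{6}$$

### B.3 The Frontier

**Lemma 8 (Compactness).** *Let $T_k$ be locally Lipschitz and locally uniformly bounded on $U$, with measurable nonnegative allocations $n_k$ summing to $T_k$. Suppose that almost everywhere:*

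- *$Q(\mu;\nabla T_k,n_k)\le B(\mu,T_k)+o(1)$;*
- *for each fixed $a$ and $\lambda\in\Theta\setminus\Theta_a$, $\sum_in_{k,i}\mathrm{KL}(\mu_i,\lambda_i)\ge1-o(1)$ on $U\cap\Theta_a$.*

*Assume that the errors vanish locally uniformly in $\mu$ as $k\to\infty$. Then a subsequence of $T_k$ converges locally uniformly to an admissible profile.*

*Proof.* On compact sets, $|\nabla T_k|^2\le CT_k\,Q(\mu;\nabla T_k,n_k)$ is eventually bounded. By Arzelà–Ascoli, weak-* compactness and diagonal extraction, we may assume that $T_k\to T$ locally uniformly and $(\nabla T_k,n_k)\rightharpoonup(\nabla T,n)$ locally weak-*. Then $n\ge0$ and $\sum_in_i=T$ almost everywhere.

For fixed $h$ in (2) and fixed $\lambda$, both hypotheses are linear inequalities in $(\nabla T_k,n_k)$, with continuous coefficients and convergent right sides. They pass to the limit almost everywhere. Taking countable dense sets of $h$ and $\lambda$ gives (3). ∎

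**Lemma 9 (Smoothing).** *Let $T$ be admissible, let $O$ be open with compact closure in $U$, and let $\varepsilon>0$. There is a plan $\tilde n$ on $O$ whose total $\tilde T$ satisfies*

$$|\tilde T-T|\le\varepsilon,\qquad Q(\mu;\nabla\tilde T,\tilde n)\le B(\mu,T)+\varepsilon\quad\text{on }O.$$

*Proof.* Let $n$ be an allocation for $T$, and let $\varphi_s$ be a smooth probability density supported in the ball of radius $s$. For $\eta>0$, set

$$\tilde n=(1+\eta)(\varphi_s*n+\eta\mathbf 1).$$

For small $s$, the ball around each $\mu\in O$ lies in a single $\Theta_a$. The vectors $n(\mu')+\eta\mathbf 1$ stay in a compact subset of $(0,\infty)^K$, and $\nabla T(\mu')$ stays bounded. On these sets, $G$ and $Q$ are uniformly continuous.

Jensen's inequality now gives, uniformly on $O$ as $s\to0$,

$$G(\mu,\tilde n)\ge(1+\eta)\int G(\mu,n(\mu')+\eta\mathbf 1)\,\varphi_s(\mu-\mu')\,d\mu'\ge(1+\eta)(1-o(1)).$$

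In the same way, since $Q$ is convex and nonincreasing in $n$,

$$Q(\mu;\nabla\tilde T,\tilde n)\le(1+\eta)\big(B(\mu,T(\mu))+o(1)\big).$$

Choose $\eta$ small, and then $s$ small. ∎

**Proof of Theorem 1.**

*Step 1: the least profile.* The minimum of two admissible profiles $T_1,T_2$ is admissible. Indeed, its gradient equals $\nabla T_1$ almost everywhere on $\{T_1\le T_2\}$ and $\nabla T_2$ almost everywhere on the complement, so we can use the corresponding allocation on each set.

We may therefore choose a decreasing sequence of admissible profiles that approaches the infimum of all of them on a countable dense set. By Lemma 8, its limit $T_B$ is admissible. By continuity, $T_B$ lies below every admissible profile.

*Step 2: the lower bound.* Fix $\mu_0$ and a sequence of $\delta$ attaining $\liminf m_\delta(\mu_0)$. Truncate at $\lceil L^2\rceil$. Put $T_\delta=\min(\bar m_\delta,T_B)$. Use the allocation $\bar n_\delta$ where $\bar m_\delta<T_B$, and that of $T_B$ elsewhere.

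We check the hypotheses of Lemma 8 on a compact set $\mathcal C$. There, $v_\delta\le C(1+m_\delta^2)$ for small $\delta$. If $m_\delta\ge1$, Chebyshev's inequality gives

$$\mathbb P_\mu(\tau/L<m_\delta/2)\le8C/L\le1/2,$$

and so $\bar m_\delta\ge\frac12\min(m_\delta/2,L)$. Hence $m_\delta$ and $v_\delta$ are uniformly bounded on $\mathcal C\cap\{\bar m_\delta<T_B\}$. On this set,

$$0\le m_\delta-\bar m_\delta\le\mathbb E_\mu[(\tau/L)^2]/L=O(1/L).\tag{7}$$

The hypotheses now follow from (1), (6) and the budget. A subsequence of $T_\delta$ thus converges to an admissible profile, which is at least $T_B$. Since $m_\delta\ge T_\delta$, part (i) follows.

If $m_\delta$ is locally uniformly bounded, the same argument applies to $\bar m_\delta$ directly and produces an admissible profile. This proves the last assertion of the theorem.

*Step 3: attainment.* Choose increasing compact sets $\mathcal C_j$ whose interiors exhaust $U$. Apply Lemma 9 on a neighbourhood of $\mathcal C_j$ with $\varepsilon=1/j$. By Lemma 6, there are $\delta_j\downarrow0$ such that the resulting plan gives

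$$|m_\delta-T|\le2/j,\qquad v_\delta\le B(\mu,T)+2/j\qquad\text{on }\mathcal C_j,\text{ for }\delta\le\delta_j.$$

Use this plan when $\delta_{j+1}<\delta\le\delta_j$. Continuity of $B$ gives (ii). ∎

### B.4 Asymptotically Optimal Algorithms

**Proof of Theorem 2.** Part (i) follows from Lemma 6 and the central limit theorem for $\xi$.

For (ii), pass to a sequence attaining the lower limit. We may assume that $\int_Dv_\delta$ is bounded along it. By (1), every limit point of $\mathbb E_\mu N(\tau)/L$ is feasible and has total $T^*$. Uniqueness gives $\mathbb E_\mu N(\tau)/L\to n^*$ pointwise.

Truncate at $\lceil t_0L\rceil$, where $t_0>\max_DT^*$. Then

$$m_\delta-\bar m_\delta\le\sqrt{v_\delta/L}+(m_\delta-t_0)_+\to0$$

in measure on $D$. The truncated quantities are bounded, so (6) gives $\bar m_\delta\to T^*$ and $\bar n_\delta\to n^*$ in $L^1(D)$.

Let $h$ be a smooth vector field supported in the interior of $D$. By (2), (6) and integration by parts,

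$$\int_Dv_\delta\ge\int_D\Big(-2\bar m_\delta\operatorname{div}h-\sum_i\bar n_{\delta,i}\,h_i^\top\Gamma(\mu_i)^{-1}h_i\Big).$$

The right side converges to $\int_D\big(2\nabla T^*\cdot h-\sum_in_i^*h_i^\top\Gamma(\mu_i)^{-1}h_i\big)$. Letting $h_i$ approach $\Gamma(\mu_i)\nabla_iT^*/n_i^*$ in mean square gives $\int_DV^*$. ∎

### B.5 Gaussian Arms

**Proof of Theorem 3.**

*(i)* For a probability vector $w$, let $D_w(\mu)$ be the distance to $\Theta\setminus\Theta_a$ in the seminorm $\|h\|_w^2=\sum_iw_i|h_i|^2$. Then

$$\psi:=(T^*)^{-1/2}=\max_wD_w/\sqrt2$$

is positive and Lipschitz on $\Theta_a$. With $w=n^*(\mu)/T^*(\mu)$, we have $\psi(\mu+h)\ge\psi(\mu)-\|h\|_w/\sqrt2$ for small $h$. At points of differentiability, this implies

$$(\nabla T^*\cdot h)^2\le2(T^*)^2\sum_in_i^*|h_i|^2.$$

By (2), $Q(\mu;\nabla T^*,n^*)\le2(T^*)^2$. Homogeneity shows that $\alpha T^*$ is admissible for $\alpha=\max\{1,2/\kappa^2\}$. Every admissible profile is at least $T^*$, by (3) and continuity.

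*(ii), upper bound, and (iii).* Under the additional assumptions, the closure of $\Theta\setminus\Theta_a$ is the complement of $\Theta_a$. This is a union of closed half-spaces. Hence $D_w$ and $r$ are infima of affine functions, and are nonnegative and concave on $\Theta_a$.

Any such function $f$ satisfies $f(\mu+h)\ge(1-\|h\|_\infty/r(\mu))f(\mu)$ for $\|h\|_\infty<r(\mu)$. Thus, for $\alpha\ge1$ and $\alpha'\ge0$, the profile $T=\alpha T^*+\alpha'r^{-2}$ satisfies

$$T(\mu+h)\le(1-\|h\|_\infty/r(\mu))^{-2}\,T(\mu).$$

It follows that $\sum_i|\nabla_iT|\le2T/r$ almost everywhere.

Start from $n^*$ and distribute the surplus $T-T^*$ in proportion to $|\nabla_iT|$, or equally if the gradient vanishes. The resulting allocation has $G\ge1$ and

$$Q\le\frac{(\sum_i|\nabla_iT|)^2}{T-T^*}\le\frac{4T^2}{r^2(T-T^*)}.$$

The choice $(\alpha,\alpha')=(1,4/\kappa^2)$ gives the upper bound in (ii). The choice $(1+\eta,0)$, with Theorem 1(ii), gives (iii).

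*(ii), lower bound.* If $T$ is admissible, Cauchy–Schwarz gives $(\nabla T\cdot h)^2\le\kappa^2T^3\|h\|_\infty^2$ almost everywhere. So $T^{-1/2}$ is $(\kappa/2)$-Lipschitz on the convex set $\Theta_a$. It tends to zero at the boundary, since $T\ge T^*\ge2/r^2$. Therefore $T^{-1/2}\le\kappa r/2$.

*(iv)* For real $t>0$, put $\sigma_t=\min(\tau,t)$. The ratio $\mathbb E\sigma_t^2/(\mathbb E\sigma_t)^2$ is nondecreasing in $t$, because its derivative is almost everywhere

$$2\,\mathbb P(\tau>t)\,\frac{t\,\mathbb E\sigma_t-\mathbb E\sigma_t^2}{(\mathbb E\sigma_t)^3}\ge0.$$

Hence $\operatorname{Var}\sigma_t\le\gamma^2(\mathbb E\sigma_t)^2$. For integer $t$, Lemma 7 and the preceding argument show that $(\mathbb E_\mu\sigma_t)^{-1/2}$ is $(\gamma/2)$-Lipschitz on $\Theta_a$. So is its limit $(\mathbb E_\mu\tau)^{-1/2}$. By (1), this limit tends to zero at the boundary, so it is at most $\gamma r/2$. ∎

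### B.6 Track-and-Stop and Equal Gaps

**Proof of Theorem 4.** Realize the centred reward sums of arm $i$ as the values at integer times of a Brownian motion $W_i$, independently across arms. The sampling rule does not depend on $\delta$, so all stopping times are defined on one run. The estimates below hold almost surely, with random constants. Write $w=w^*(\mu)$ and $e(t)=\hat\mu(t)-\mu$.

*Step 1: the allocation.* The tracking deficits sum to zero. They are bounded below, because only an arm of maximal deficit is pulled, and so they are bounded. The floor on the weights then forces every count to infinity, so $\hat\mu\to\mu$.

Since $w>0$, the projection is eventually inactive and $N(t)/t\to w$. The law of the iterated logarithm gives $e(t)=O(t^{-1/2}\log t)$. With $Dw^*$ the Jacobian at $\mu$,

$$N(t)-tw=Dw^*\sum_{s\le t}e(s)+O(\log^3t)=O(\sqrt t\log t).$$

Put $H_i(t)=W_i(w_it)/w_i$. By Gaussian tails and Borel–Cantelli, Brownian increments over distances $O(t^{0.55})$, at times of order $t$, are $O(t^{0.3})$. Therefore

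$$te(t)=H(t)+O(t^{0.3}),\qquad\sum_{s\le t}e(s)=H(t)+\tilde H(t)+O(t^{0.3}),$$

where $\tilde H(t)=\int_0^tH(s)\,ds/s-H(t)$.

For a standard Brownian motion $W$, the integral $\int_0^tW(s)\,ds/s$ has variance $2t$ and covariance $t$ with $W(t)$. So, for each fixed $t$, the vectors $H(t)$ and $\tilde H(t)$ are independent, and each has law $\mathcal N(0,\operatorname{diag}(t/w_i))$.

*Step 2: the test statistic.* For large $t$, the statistic is $t\min_{j\ge2}g_j(N(t)/t,\hat\mu(t))$, where

$$g_j(w,\mu)=\frac{w_1w_j(\mu_1-\mu_j)^2}{2(w_1+w_j)}.$$

Let $a_j=\nabla_\mu g_j(w,\mu)$ and $\bar a=\nabla(1/T^*)$. The formulas of Section 4 give

$$a_j\cdot h=\frac{2(h_1-h_j)}{T^*\Delta_j},\qquad\bar a=\sum_jq_ja_j,\qquad\sum_jq_j=1.$$

Differentiating the identity $g_j(w^*(\mu),\mu)=1/T^*(\mu)$ gives $(Dw^*)^\top\nabla_wg_j=\bar a-a_j$. By Taylor's formula and Step 1, the statistic equals

$$\frac t{T^*}+\bar a\cdot H(t)-\max_j(a_j-\bar a)\cdot\tilde H(t)+O(t^{0.3}).\tag{8}$$

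*Step 3: the crossing time.* Since $\beta\ge L$, we have $\tau\to\infty$. Compare (8) with the threshold at $\tau-1$ and at $\tau$. This first gives $\tau=LT^*+O(\sqrt L\log L)$. On that window, $H$ and $\tilde H$ vary by $O(L^{0.3})$. The same comparison then gives

$$\tau=LT^*-T^*\bar a\cdot H(LT^*)+T^*\max_j(a_j-\bar a)\cdot\tilde H(LT^*)+O(L^{0.3}).$$

After division by $\sqrt L$, the vectors $H(LT^*)$ and $\tilde H(LT^*)$ are independent copies of $T^*\chi$. This proves the limit law.

Variance is lower semicontinuous under convergence in distribution, by Fatou's lemma applied to half the squared difference of independent copies. This gives the bound on $v_\delta$. Finally, $R\ge0$ because $q$ is a probability vector. For $K\ge3$, it is a nonconstant continuous function of the nondegenerate Gaussian vector $\chi$, so its variance is positive. ∎

**Proof of Corollary 5.** Let $k=K-1$. At equal gaps, $n_j^*=2(1+k^{-1/2})/\Delta^2$ for $j\ge2$, and $n_1^*=\sqrt k\,n_2^*$. By (4),

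$$T^*=\frac{2(1+\sqrt k)^2}{\Delta^2},\qquad V^*=\frac{8(1+\sqrt k)^4}{\sqrt k\,\Delta^4}.$$

Together with Theorems 2(i) and 3(iii), these give the last two rows. Taking the better of the two algorithms gives the upper bound of order $K/(\eta+K^{-1/2})$.

The mean in the first row is the result of Garivier and Kaufmann (2016). For its variance, let $Y_k$ be the maximum of $k$ independent standard Gaussians and $\bar Y$ their mean. Since $Y_k-\bar Y$ is independent of $\bar Y$,

$$\operatorname{Var}R=\frac{2(T^*)^2}{1+k^{-1/2}}\Big(\operatorname{Var}Y_k-\frac1k\Big).$$

After centring, $\sqrt{2\log k}\,Y_k$ converges to the Gumbel law, whose variance is $\pi^2/6$. Hence $\operatorname{Var}Y_k\ge(1-o(1))\pi^2/(12\log k)$, which proves the first row.

For the lower bound on $S$, suppose that $\limsup\sup_Sv_\delta=V<\infty$, and truncate at $\lceil L^2\rceil$. Then (7) holds uniformly on $S$. Applying (1) to alternatives that move only arm $j\ge2$ gives $\bar n_{\delta,j}\ge2/\Delta^2-o(1)$. Therefore

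$$\bar n_{\delta,1}\le(1+\eta)T^*-2k/\Delta^2+o(1)\le6\sqrt k+8\eta k+o(1).$$

Between $\Delta=1$ and $\Delta=2$, the function $\bar m_\delta$ decreases by at least

$$2(1+\sqrt k)^2\Big(1-\frac{1+\eta}4\Big)-o(1)\ge k.$$

So $|\partial\bar m_\delta/\partial\mu_1|\ge k$ somewhere on $S$. By (6), $k^2\le V(6\sqrt k+8\eta k)$. Hence $V\ge k/\big(8(\eta+k^{-1/2})\big)$. ∎
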